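# On the Cost of Symmetry in the Minimum Consistent OBDD Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of positive and negative examples over $n$ Boolean variables is symmetric if it is closed under permutations of the variables. The smallest ordered binary decision diagram (OBDD) consistent with such a sample need not represent a symmetric function. We determine how much is lost by requiring that it does. If a consistent OBDD of size $s$ exists, then the worst-case size of the minimum consistent symmetric OBDD is $n\sqrt s$ for $s\le n$, $s\sqrt n$ for $n\le s\le n^{5/4}$, and $n^{4/3}s^{1/3}$ for $n^{5/4}\le s\le n^2$. These estimates hold up to factors $O(1)$, $O(\sqrt{\log n})$ and $O(\log n)$, respectively. For width, the worst ratio is $\Theta(\sqrt n)$. Furthermore, if the weights of the examples lie between $\epsilon n$ and $(1-\epsilon)n$, then counting modulo a single integer approximates the minimum consistent OBDD within the ratio $O(\log^3 n)$.

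## 1 Introduction

Ordered binary decision diagrams (OBDDs) [4, 14] are a standard representation of Boolean functions. They suit *symmetric* functions, whose value depends only on the weight of the input, that is, on its number of 1s. An OBDD can keep the running count with $O(n^2)$ nodes, and the sizes of OBDDs for completely specified symmetric functions are well understood [6, 14].

Incompletely specified functions are harder. Hirata, Shimozono and Shinohara [7] proved that, for some $\epsilon>0$, the minimum OBDD consistent with given examples cannot be approximated within $n^\epsilon$ in polynomial time unless P=NP. Chalermsook *et al.* [5] later obtained a tight inapproximability bound for acyclic automata. On the positive side, the paper [7] gave an algorithm that learns symmetric functions. It extends the label of each counterexample to all strings of the same weight, and its hypotheses are always symmetric.

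These two parts of [7] suggest a question that, to our knowledge, has not been studied. Suppose that the labels of some weights are known. *How far can the smallest consistent symmetric OBDD be from the smallest consistent OBDD?* The question also bears on logic synthesis, where unspecified values are assigned so as to create symmetries [10]. The difficulty is that an unrestricted OBDD may count approximately, change its modulus along the way, and react to the positions of the 1s.

The closest earlier results are lower bounds for particular tasks. Ablayev *et al.* [1] showed that, for infinitely many $n$, separating the weights $0$ and $2^k$ modulo $2^{k+1}$ requires width $2^{k+1}$. Following Ajtai *et al.* [2], Wang [13] studied deterministic approximate counting and proved that the least additive error achievable in width $w$ is $n/2-\Theta(\sqrt{nw})$, for $3\le w\le n/10$. Wang's lower bound finds *two* distant weights that an OBDD confuses. To treat every symmetric sample, we need an entire *arithmetic progression* of confused weights, with a small difference and reaching almost from $0$ to $n$.

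In this paper, we answer the question for all sizes, up to at most one logarithmic factor. First, we construct samples on which symmetry is expensive (Theorem 1). Then, we find the required progressions in every OBDD (Theorems 2 and 3). Together these give the three ranges stated in the abstract (Theorem 4). For width, the answer is $\Theta(w\sqrt n)$ up to $w=n^{1/4}$. Beyond that point it is $n^{2/3}w^{1/3}$, up to a factor $O(\log n)$.

We also consider the samples whose weights are bounded away from $0$ and $n$. For each such sample, we determine the minimum size of an unrestricted consistent OBDD within a factor $O(\log^3 n)$. It is $n$ times the least modulus that separates the positive weights from the negative ones (Theorem 5). A logarithmic factor is necessary in this statement (Theorem 6).

## 2 Minimum Consistent Symmetric OBDD Problem

In this section we define the problem, describe its optimum by periods, and prove the lower bounds. We write $[a,b]$ for the set of integers between $a$ and $b$ inclusive. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

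**Definition 1.** An *OBDD* over $x_1,\dots,x_n$ is a rooted directed acyclic graph whose terminals are labeled with 0 or 1. Each internal node is labeled with a variable and has a 0-arc and a 1-arc. The indices of the variables increase along every path, and variables may be skipped. An input is *accepted* if the path it selects ends at a terminal labeled 1. The *size* is the number of internal nodes, and the *width* is the largest number of nodes labeled with one variable. An OBDD is *symmetric* if it represents a symmetric function.

A *symmetric sample* is a pair $(A,R)$ of disjoint subsets of $[0,n]$. An OBDD is *consistent* with it if it accepts every string with weight in $A$ and rejects every string with weight in $R$. For such samples the choice of the variable ordering is immaterial.

**Definition 2.** MINIMUM CONSISTENT SYMMETRIC OBDD

*Instance:* A symmetric sample $(A,R)$.

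*Solution:* A symmetric OBDD consistent with $(A,R)$.

*Cost:* Its size.

For $1\le s\le n^2$, let $S(n,s)$ be the largest optimum of this problem over the symmetric samples that have a consistent OBDD, not necessarily symmetric, of size at most $s$. For $1\le w\le n$, define $W(n,w)$ in the same way with width in both roles.

**Definition 3.** A positive integer $q$ is a *period of $(A,R)$ with margin $k$* if no $a\in A$ and $b\in R$ in $[k,n-k]$ satisfy $a\equiv b\pmod q$.

Enlarging the margin preserves a period, and 1 is a period with any margin greater than $n/2$. The following lemma is a finite form of the relation between periods and subwords due to Morse and Hedlund [8].

**Lemma 1.** (i) If $(A,R)$ has a period $q$ with margin $k$, then it has a consistent symmetric OBDD of width at most $q+2\lceil k\rceil$.

(ii) Let $K\in[1,n/8]$. If $(A,R)$ has no period $q\le K$ with margin $K$, then every consistent symmetric OBDD has width at least $K/2$ and size at least $nK/16$.

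**Proof.** Let $u(a)$ be the value of a symmetric function on weight $a$. The subfunctions obtained by fixing $x_1,\dots,x_t$ correspond to the words
$$u_a=u(a)\,u(a+1)\cdots u(a+n-t),\qquad 0\le a\le t.$$
A nonconstant symmetric function depends on all its variables. Hence an OBDD needs a node labeled $x_{t+1}$ for each distinct nonconstant word $u_a$, and the reduced OBDD has no other such nodes [14].

(i) Choose $u$ consistent with the sample and $q$-periodic on $[k,n-k]$. For $a\in[k,t-k]$, the word $u_a$ depends only on $a\bmod q$. At most $2\lceil k\rceil$ values of $a$ remain.

(ii) Let $u$ be consistent and let $t\in[K,n/4]$. Suppose that there are at most $K$ distinct words $u_a$. Then two of $u_0,\dots,u_K$ coincide, and so do two of $u_{t-K},\dots,u_t$. This gives $q,q'\in[1,K]$ such that
$$u(y)=u(y-q)\ \text{ for } y\in[K,n-t],\qquad u(y)=u(y-q')\ \text{ for } y\in[t,n-K].$$
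For $n-t<y\le n-K$, induction on $y$ gives
$$u(y)=u(y-q')=u(y-q'-q)=u(y-q).$$
Thus $q$ is a period with margin $K$, a contradiction.

So there are at least $K+1$ distinct words. Since $u$ is not constant, at least $\max(K-1,1)\ge K/2$ of them are nonconstant. This holds for at least $n/8$ values of $t$. □

The next construction keeps the weight modulo $q$ in a counter that slowly leaks. The leak lets the same counter recognize nearly empty and nearly full blocks. The outcome for each block is then added to the residue, so no further nodes are needed to remember it.

**Lemma 2.** Let $q,r$ be positive integers with $12r\le q$ and $9rq\le n$. There is a symmetric sample that has a consistent OBDD of width at most $4q$ but no period at most $K$ with margin $K$, where $K\in[1,n/8]$ and $K=\Omega(\min(\sqrt{nrq},\,n/r))$.

**Proof.** Put $\tau=\lfloor\sqrt{n/(9rq)}\rfloor$, $h=(q-1)\tau$ and $k=rh$. Then $\sqrt{nrq}/7\le k\le n/9$. Divide the first $9rq\tau^2$ variables into $3r$ blocks, and divide each block into $3q\tau$ phases of $\tau$ variables.

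The OBDD keeps a counter $z\in[1,2q-1]$ and a bit $f$, initially $z=q$ and $f=1$. It applies the following rules in order.

- On reading a variable, add its value to $z$. If $z=2q$, set $z=q$.
- At the end of a phase, subtract 1 from $z$. If $z=0$, set $z=q$ and $f=0$.
- At the end of a block, call $f$ the *flag* of the block. Replace $z$ by the element of $[q,2q-1]$ congruent to $z+f$ modulo $q$, and set $f=1$.

The width is at most $4q$. If the input has weight $a$ and $F$ blocks have flag 1, then the final counter satisfies $z\equiv a+F\pmod q$.

A block with flag 1 contains at least $3q\tau-2q\ge h$ ones, since the counter starts below $2q$ and survives $3q\tau$ subtractions. A block with flag 0 contains at least $h$ zeros. Indeed, consider the first time $z$ becomes 0 in the block and the last earlier moment at which $z\ge q$. Immediately after that moment a phase ends with $z=q-1$. Until $z$ becomes 0, a later phase can lower $z$ only by 1, and only if the phase consists of zeros. So at least $q-1$ phases consist of zeros.

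Consequently, $F\le r$ on inputs of weight $k$, and $2r\le F\le 3r$ on inputs of weight at least $n-k$. Let the OBDD accept if and only if $(z-k)\bmod q\in[0,r]$. It is consistent with $A=\{k\}$ and
$$R=\{b\in[0,n] : (b-k)\bmod q\in[r+1,\,q-3r-1]\}\ \cup\ \{b\in[n-k,n] : b\equiv k \ (\mathrm{mod}\ q)\}.$$

Let $K=\lfloor\min(k/2,\,n/(8r))\rfloor$ and $p\in[1,K]$. Since $k\in[K,n-K]$, it suffices to find $b\in R\cap[K,n-K]$ with $b\equiv k\pmod p$. If $q$ divides $p$, take any such $b$ in $[n-k,n-K]$, an interval with more than $p$ elements.

Otherwise $p\equiv\pm\beta\pmod q$ for some $\beta\in[1,q/2]$. Let $j$ be least with $j\beta>3r$. Then $j\le4r$ and $j\beta\le\max(\beta,6r)\le q/2$. Hence $jp\bmod q\in[3r+1,q-3r-1]$. Thus $b=k+jp$ belongs to $R$, and $K\le b\le n/9+n/2\le n-K$. □

We now define the two functions that describe the answer:
$$\Phi(n,s)=\begin{cases}n\sqrt s&\text{if } s\le n,\\ s\sqrt n&\text{if } n\le s\le n^{5/4},\\ n^{4/3}s^{1/3}&\text{if } s\ge n^{5/4},\end{cases}\qquad\quad \Psi(n,w)=\min\left(w\sqrt n,\ n^{2/3}w^{1/3}\right).$$
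For $s\ge n$ we have $\Phi(n,s)=n\Psi(n,s/n)$.

**Theorem 1.** $S(n,s)=\Omega(\Phi(n,s))$ and $W(n,w)=\Omega(\Psi(n,w))$, even for samples with only one positive weight.

**Proof.** For $w\ge48$, apply Lemma 2 with
$$q=\min(\lfloor w/4\rfloor,\lfloor n/9\rfloor),\qquad r=\left\lfloor\min\left(q/12,\ (n/(9q))^{1/3}\right)\right\rfloor.$$
Then $q=\Theta(w)$, $n/r\ge n^{2/3}q^{1/3}$ and $\sqrt{nrq}=\Omega(\Psi(n,w))$. Lemma 1(ii) gives the bound on $W$. With $w=\lfloor s/n\rfloor$, it also gives the bound on $S$ for $s\ge48n$.

For $s<48n$ we use a simple block test (compare [13]). Let $k+1=\lfloor\sqrt{\min(s,n)}\rfloor$, and take $k+1$ disjoint blocks of $k+1$ consecutive variables. Accept if some block consists of zeros. This OBDD has width 1 and size $(k+1)^2$, and it is consistent with $A=\{k\}$ and $R=[n-k,n]$.

If $k\ge2$ and $K=\lfloor k/2\rfloor$, then $R\cap[K,n-K]$ contains $K$ consecutive integers. So Lemma 1(ii) gives width $\Omega(k)$ and size $\Omega(nk)$. If $k<2$, it is enough that a nonconstant symmetric function needs $n$ nodes. The choice $s=n$ also settles the case $w<48$. □

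## 3 Approximating the Minimum Consistent OBDD by Symmetric OBDDs

We now show that these examples are nearly the worst. Throughout this section, $D$ is an OBDD consistent with $(A,R)$, and $\lambda=\lceil\log(n+1)\rceil$. We write $m(t,t')$ for the number of nodes labeled with $x_{t+1},\dots,x_{t'}$.

A *state of time $t$* is a pair $\sigma=(t,v)$, where $v$ is a terminal or a node labeled $x_i$ with $i>t$. It is *active* if $v$ is labeled $x_{t+1}$. Reading a bit increases the time by one. It moves $v$ along the corresponding arc if the state is active, and leaves $v$ unchanged otherwise. The *initial state* is the root at time 0. We write $\sigma\alpha$ for the state reached from $\sigma$ by the string $\alpha$, and $\mathrm{Wt}(\sigma,\sigma')$ for the set of weights of the strings $\alpha$ with $\sigma\alpha=\sigma'$.

We say that $D$ *carries* a set $X$ of integers from $\sigma$ to $\sigma'$ if $\mathrm{Wt}(\sigma,\sigma')$ contains a translate of $X$. If $D$ carries $X$ from $\sigma$ to $\sigma'$ and $Y$ from $\sigma'$ to $\sigma''$, then it carries $X+Y=\{x+y: x\in X,\,y\in Y\}$ from $\sigma$ to $\sigma''$.

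For a multiple $\ell$ of $q$, let $P(q,\ell)=\{0,q,2q,\dots,\ell\}$. Note that
$$P(q,\ell)+\{0,d\}=P(q,\ell+d)\qquad\text{if } q\mid d \text{ and } 0\le d\le\ell. \tag{1}$$

**Lemma 3.** If $D$ carries $P(q,\ell)$ from the initial state to a state of time at most $n-q$, then $q$ is a period with margin $n-\ell$.

**Proof.** Suppose that all weights in $c+P(q,\ell)$ reach that state. Then $0\le c\le n-\ell$. Let $a,b\in[n-\ell,\ell]$ be congruent modulo $q$, and put $e=(a-c)\bmod q$. Both $a-e$ and $b-e$ lie in $c+P(q,\ell)$. Appending a common suffix of weight $e$ gives inputs of weights $a$ and $b$ with the same output. □

The next lemma is a pathwise form of Wang's argument [13], which uses the interval labels of [2].

**Lemma 4.** Let $\sigma$ be a state of time $t$, let $t'\in[t,n]$, and let $g\ge0$ be an integer with $m(t,t')<(g+1)^2$. There is a string $\gamma$ of length $t'-t$ with the following property. For every prefix $\beta$ of $\gamma$, the state $\sigma\beta$ is reached from $\sigma$ both by a string with at most $g$ ones and by a string with at most $g$ zeros.

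**Proof.** For a state $\rho$ reachable from $\sigma$, let $i(\rho)$ be the least number of ones, and $j(\rho)$ the least number of zeros, in a string leading from $\sigma$ to $\rho$. At most $m(t,t')$ such states are active and have time less than $t'$. So some $(I,J)\in[0,g]^2$ differs from $(i(\rho),j(\rho))$ for all of them.

We walk from $\sigma$ while maintaining $i\le I$ and $j\le J$. At an inactive state both bits lead to the same state, so neither number increases. At an active state we have $i<I$ or $j<J$. In the first case read 1, which raises $i$ by at most one and does not raise $j$. In the second case read 0. □

We shall apply Lemma 4 repeatedly by means of the following *cutting procedure*. It takes a state $\sigma$ of time $t$, a time $t'\ge t$, and an integer $N\ge1$. Put $g=\lfloor\sqrt{m(t,t')/N}\rfloor+1$.

Divide $x_{t+1},\dots,x_{t'}$ greedily into *segments*. Each segment takes at least one variable, and otherwise as many as possible subject to having at most $\lceil n/N\rceil$ variables and at most $g^2$ nodes. Every segment but the last either has $\lceil n/N\rceil$ variables or, together with the next variable, has more than $g^2$ nodes. Hence there are at most $N+2N+1\le4N$ segments.

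The procedure advances from $\sigma$ to time $t'$ in *pieces*. At the current state $\rho$, take the string $\gamma$ of Lemma 4 for the rest of the current segment. (For a segment of one variable any $\gamma$ will do, since $g\ge1$.) Let $\gamma_j$ be its prefix of length $j$, and put
$$d_j=\max \mathrm{Wt}(\rho,\rho\gamma_j)-\min \mathrm{Wt}(\rho,\rho\gamma_j).$$
We inspect $d_1,d_2,\dots$ in turn, and may *interrupt* at any $j$, by a rule to be specified in each application. The piece ends at the interruption, or at the end of the segment if there is none. If it ends at $j$, we move to $\rho\gamma_j$ and call $d_{j-1}$ and $d_j$ the two *values* of the piece. The choice between the two values can be postponed until the whole procedure has finished.

**Lemma 5.** In every piece, $0=d_0\le d_1\le\cdots$. Choose either value $c_i$ for each piece $i$. Then $D$ carries $\sum_i\{0,c_i\}$ from $\sigma$ to the last state of the procedure, $c_i\le\lceil n/N\rceil$, and $\sum_i c_i\le t'-t$. If there are at most $N$ interruptions, then
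$$\sum_i c_i\ \ge\ t'-t-10\sqrt{m(t,t')N}-15N.$$

**Proof.** The set $\mathrm{Wt}(\rho,\rho\gamma_j)$ contains a translate of $\mathrm{Wt}(\rho,\rho\gamma_{j-1})$. So $d_{j-1}\le d_j$, and a piece of length $j$ carries both $\{0,d_{j-1}\}$ and $\{0,d_j\}$. By Lemma 4, both values lie between $j-1-2g$ and $j$. With at most $N$ interruptions there are at most $5N$ pieces, and $5N(2g+1)\le10\sqrt{m(t,t')N}+15N$. □

Our first application produces a large difference divisible by a modulus that need not be known in advance.

**Lemma 6.** Let $h\ge 1$ be an integer, let $\emptyset\ne Q\subseteq[1,h]$, and put $N=h\min(|Q|,\lambda)$. For every state $\sigma$ of time $t$ and every $t'\in[t,n]$, there is a state $\sigma'$ of time $t'$ with the following property. For each $q\in Q$, $D$ carries $\{0,d\}$ from $\sigma$ to $\sigma'$ for some multiple $d\in[0,t'-t]$ of $q$ with
$$d\ge t'-t-10\sqrt{m(t,t')N}-15N.$$

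**Proof.** Run the cutting procedure, and record the increment $d_j-d_{j-1}$ at each interruption. Let $\Sigma$ be the set of subset sums of the increments recorded so far. Say that $e$ is *absorbed modulo $q$* if $\Sigma+e$ and $\Sigma$ give the same set of residues modulo $q$. The absorbed integers form a subgroup of $\mathbb Z$, which can only grow as further increments are recorded. We interrupt whenever $d_j-d_{j-1}$ is not absorbed modulo some $q\in Q$.

Let $e_1,e_2,\dots\in[1,n]$ be the recorded increments. Each of them enlarges $\Sigma\bmod q$ for some $q\in Q$, so there are at most $h|Q|$ of them.

We show that there are also at most $h\lambda$. Let $q$ be a modulus that caused the recording of $e_i$, and let $r_i\mathbb Z$ be the subgroup absorbed modulo $q$ just before. Then $r_i\nmid e_i$. An earlier $e_k$ with $r_i\nmid e_k$ was not absorbed modulo $q$ at its own time either, so it enlarged $\Sigma\bmod q$. Thus there are fewer than $h$ such $k$. Color the indices greedily with $h$ colors so that each $i$ differs in color from all these $k$. Within a color class, $r_i$ divides all earlier increments but not $e_i$. So each new member at least halves the greatest common divisor of the class, and the class has at most $\lfloor\log n\rfloor+1=\lambda$ members.

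Hence there are at most $N$ interruptions. Let $\sigma'$ be the last state and fix $q\in Q$. Choose the smaller value for each interrupted piece and the larger value for every other piece. Their sum $c$ is a sum of absorbed increments, so $-c$ is absorbed at the end. Since $0\in\Sigma$, some subset of the recorded increments sums to $-c$ modulo $q$. Switch the corresponding pieces to their larger values, and apply Lemma 5. □

We also need many disjoint representations of the same difference. For this we use greedy dissociated sets, a standard device of additive combinatorics [12]. The *span* of a list of integers is the set of its linear combinations with coefficients in $\{-1,0,1\}$. Keep $T$ lists $B_1,\dots,B_T$, initially empty. When a nonnegative integer is *offered*, it is appended to the first list whose span does not contain it. If all spans contain it, it is not stored.

**Lemma 7.** Suppose that the stored integers sum to at most $n$. Then every list has at most $\lambda$ entries. For any $a_1,\dots,a_T\in B_T\cup\{0\}$, with repetitions allowed, the subset sums of the stored integers contain a translate of $\sum_{j}\{0,a_j\}$.

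**Proof.** Two different subsets of one list have different sums, since otherwise the last entry of their symmetric difference would lie in the span of earlier entries. Hence $2^{|B_j|}\le n+1$.

Each $a_j$ lies in the span of $B_j$, so it is the difference of two subset sums of $B_j$. Adding these pairs over all $j$ proves the second claim. □

Call a time $t$ *$w$-sparse* if $m(t,t')\le w(t'-t)$ for all $t'\in[t,n]$. By choosing $t'$ to maximize $m(t,t')-w(t'-t)$, we see that
$$\text{for every } t \text{ there is a } w\text{-sparse time } t'\ge t \text{ with } w(t'-t)\le m(t,t'). \tag{2}$$

**Lemma 8.** Let $w\ge1$ be an integer, and let $t_0$ be a $w$-sparse time with $n-t_0\ge10^5w^2\lambda$. From every state of time $t_0$, $D$ carries some $P(q,\ell)$ to a state of time $n-2w$, where $1\le q\le2w$ and $\ell\ge n-t_0-O(w\sqrt n+w^2\lambda)$.

**Proof.** We first obtain a short progression. Put $T=6400w$ and $\Delta=6wT\lambda$. Call a variable *thin* if it labels at most $2w$ nodes. Among the $\Delta$ variables after time $t_0$, at least $3wT\lambda$ are thin.

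We use a pigeonhole step as in [1]. From a state of time $t$, let $x_i$ be the first thin variable with $i\ge t+2w+1$. Read strings of length $i-1-t$ and weights $0,\dots,2w$. If two of them reach the same state, then $D$ carries $\{0,e\}$ for some $e\in[1,2w]$. Otherwise one of the $2w+1$ states is inactive, and reading $x_i$ from it carries $\{0,1\}$. In either case we proceed to time $i$, having passed at most $2w+1\le3w$ thin variables.

We can perform $T\lambda$ successive steps of this kind by time $t_0+\Delta$. Offer their differences, which are positive and sum to at most $n$, to $T$ lists. If $B_T$ remained empty, all of them would be stored in the first $T-1$ lists, contrary to Lemma 7. So $B_T$ contains some $q\in[1,2w]$, and by Lemma 7, $D$ carries $P(q,Tq)$.

By (2), there is a $2w$-sparse time $t_1\ge t_0+\Delta$ with
$$2w(t_1-t_0-\Delta)\le m(t_0+\Delta,t_1)\le w(t_1-t_0).$$
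Thus $t_1\le t_0+2\Delta\le n-2w$. Move to time $t_1$ arbitrarily.

We now lengthen the progression in rounds, starting with $\ell_1=Tq$. In round $j$ the progression carried so far is $P(q,\ell_j)$. Take the next $\ell_j$ variables, or all those up to time $n-2w$ if fewer remain. Apply Lemma 6 with $Q=\{q\}$ and $h=q$. By (1), we may put $\ell_{j+1}=\ell_j+d$.

We claim that $\ell_{j+1}\ge\frac32\ell_j$ in each round that takes $\ell_j$ variables. By induction, the first $j$ rounds use at most $3\ell_j$ variables. As $t_1$ is $2w$-sparse, round $j$ involves at most $6w\ell_j$ nodes. So $d$ falls short of the number of variables in the round by at most
$$10\sqrt{6wq\ell_j}+15q\ \le\ 40\sqrt{wq\ell_j}\ \le\ \ell_j/2,$$
where we used $\ell_j\ge6400wq$. This proves the claim.

The same bound on the shortfall holds in the last round. Since the $\ell_j$ grow geometrically and are at most $n$, the shortfalls sum to $O(\sqrt{wqn})=O(w\sqrt n)$. The final length is therefore at least $n-2w-t_1-O(w\sqrt n)$. □

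**Theorem 2.** (i) If $D$ has width at most $w$, where $w\ge1$, then $(A,R)$ has a period at most $2w$ with margin $O(w\sqrt n+w^2\lambda)$.

(ii) If $D$ has size at most $s$, where $s\ge1$, and $w=\lceil4s/n\rceil$, then $(A,R)$ has a period at most $2w$ with margin $O(w\sqrt{n\min(w,\lambda)}+w^2\lambda)$.

**Proof.** We may assume that the expression inside $O(\cdot)$ is at most $cn$ for a small absolute constant $c$, since otherwise the claim is vacuous. In (i), time 0 is $w$-sparse, so Lemmas 8 and 3 apply.

In (ii), statement (2) gives a $w$-sparse time $t_0\le s/w\le n/4$. Apply Lemma 6 from the initial state to time $t_0$, with $h=2w$ and $Q=[1,2w]$. From the resulting state, Lemma 8 gives $P(q,\ell)$ with $q\in Q$, and $\ell\ge n/4$ if $c$ is small.

For this $q$, the first $t_0$ variables carry $\{0,d\}$, where $q\mid d$ and
$$t_0-O\left(w\sqrt{n\min(w,\lambda)}+w\lambda\right)\le d\le t_0\le\ell.$$
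By (1), $D$ carries $P(q,\ell+d)$ from the initial state to a state of time $n-2w$. Lemma 3 completes the proof. □

For larger OBDDs we accept a longer period in exchange for a smaller margin. The idea is to prescribe the number of terms of the progression and let $D$ determine its difference. The proof uses the group algebra argument of Olson [9] as a rule for interruption, and rounds a fractional solution in the manner of Beck and Fiala [3].

**Theorem 3.** Let $D$ have size at most $s$, and let $N\in[2\lambda^3,n]$. Then $(A,R)$ has a period at most $4\lambda n/N$ with margin $O(\sqrt{sN}+N+\lambda^3n/N)$.

**Proof.** Let $M$ be the largest power of two with $\lambda M\le N/2$, so that $n/M\le4\lambda n/N$. Consider the ring
$$\mathbb F_2[y_1,\dots,y_\lambda]\,/\,(y_1^M-1,\dots,y_\lambda^M-1).$$
For $v\in\mathbb Z^\lambda$ write $y^v=\prod_k y_k^{v_k}$. The monomials $y^v$ with $v\in[0,M-1]^\lambda$ form a basis, and the *constant term* of an element is its coefficient of $1$.

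Let $\mathcal I$ be the ideal generated by $y_1+1,\dots,y_\lambda+1$. It contains every binomial $y^v+y^{v'}$. Since $(y_k+1)^M=0$, any product of more than $\lambda(M-1)$ elements of $\mathcal I$ is zero.

Run the cutting procedure with parameter $N$ from the initial state to time $t'=n-\lfloor n/M\rfloor$. Keep $T=\lambda^2$ lists as in Lemma 7. Keep also a ring element $F$ with constant term 1, initially $F=1$. At the start of a piece put $v^{(0)}=0$. Each $d_j$ is treated as follows.

1. Offer $d_j$ to the lists. If it is stored, interrupt, call the piece *reserved*, and leave $F$ unchanged.
2. Otherwise $d_j$ lies in the span of $B_T$. Let $v^{(j)}\in\{-1,0,1\}^\lambda$ be a vector of coefficients expressing $d_j$ by the present entries of $B_T$, padded with zeros. If $Fy^{v^{(j)}}$ has constant term 0, interrupt and replace $F$ by $F\cdot(y^{v^{(j-1)}}+y^{v^{(j)}})$.
3. If the segment ends at $j$ without an interruption, replace $F$ by $Fy^{v^{(j)}}$.

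The stored integers are values of different pieces, so they sum to at most $n$. Hence Lemma 7 applies throughout, and at most $\lambda^3\le N/2$ pieces are reserved.

When step 2 interrupts, $Fy^{v^{(j-1)}}$ has constant term 1. Thus the constant term of $F$ remains 1 in all cases, and in particular $F\ne0$. Each interruption in step 2 multiplies $F$ by an element of $\mathcal I$, so there are at most $\lambda(M-1)\le N/2$ of these. Altogether there are at most $N$ interruptions.

Let $b\in\mathbb Z^\lambda$ be the final list $B_T$, padded with zeros. Entries are only appended, so every vector chosen in step 2 satisfies $\langle v^{(j)},b\rangle=d_j$.

The final $F$ is a product with one monomial or binomial for each unreserved piece. As its constant term is 1, some term in the expansion of this product equals 1. In other words, we can choose values $c_1,\dots,c_r$ of the unreserved pieces whose vectors $u_1,\dots,u_r\in\{-1,0,1\}^\lambda$ satisfy
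$$u_1+\dots+u_r=Mu\qquad\text{for some } u\in\mathbb Z^\lambda.$$
For each reserved piece choose its stored value. Put $q=\langle u,b\rangle$. Then $Mq=c_1+\dots+c_r$, so $0\le q\le\lfloor n/M\rfloor$. By Lemma 5,
$$Mq\ \ge\ t'-10\sqrt{sN}-15N-\lambda^3\lceil n/N\rceil\ \ge\ n-O\left(\sqrt{sN}+N+\lambda^3n/N\right). \tag{3}$$
If $q=0$, then (3) shows that the theorem is vacuous. So assume $q\ge1$.

It remains to show that $D$ carries $P(q,Mq)$. Apply Lemma 7 with each coordinate of $b$ repeated $\lambda$ times. This gives an integer $c$ such that $c+\langle e,b\rangle$ is a subset sum of the stored values for every $e\in\mathbb Z^\lambda$ with $\|e\|_\infty\le\lambda/2$.

Fix $j\in[0,M]$. The polytope
$$\Big\{\theta\in\mathbb R^r:\ 0\le\theta_i\le1,\ \ \sum_i\theta_iu_i=ju\Big\}$$
contains $(j/M,\dots,j/M)$. It is defined by $\lambda$ equations besides the bounds, so a vertex has at most $\lambda$ nonintegral coordinates. Rounding these to the nearest integers gives a set $I\subseteq[1,r]$ such that the integer vector $e=ju-\sum_{i\in I}u_i$ has $\|e\|_\infty\le\lambda/2$. Therefore
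$$c+jq=\big(c+\langle e,b\rangle\big)+\sum_{i\in I}c_i$$
is a subset sum of the chosen values.

By Lemma 5, $D$ carries $P(q,Mq)$ to a state of time $t'\le n-q$. The theorem follows from Lemma 3 and (3). □

We can now prove the main theorem.

**Theorem 4.** For $1\le s\le n^2$ and $1\le w\le n$, the following bounds hold.

| Quantity | Range | Lower bound | Upper bound |
|---|---|---|---|
| $S(n,s)$ | $s\le n$ | $\Omega(n\sqrt s)$ | $O(n\sqrt s)$ |
| $S(n,s)$ | $n\le s\le n^{5/4}$ | $\Omega(s\sqrt n)$ | $O(s\sqrt{n\log n})$ |
| $S(n,s)$ | $s\ge n^{5/4}$ | $\Omega(n^{4/3}s^{1/3})$ | $O(n^{4/3}s^{1/3}\log n)$ |
| $W(n,w)$ | $w\le n^{1/4}$ | $\Omega(w\sqrt n)$ | $O(w\sqrt n)$ |
| $W(n,w)$ | $w\ge n^{1/4}$ | $\Omega(n^{2/3}w^{1/3})$ | $O(n^{2/3}w^{1/3}\log n)$ |

Moreover, $\max_w W(n,w)/w=\Theta(\sqrt n)$.

**Proof.** The lower bounds are Theorem 1. By Lemma 1(i), a period $q$ with margin $k$ gives a consistent symmetric OBDD of width $O(q+k)$ and size $O(n(q+k))$.

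Let $s\le n/2$ and $g=\lfloor\sqrt s\rfloor$. By Lemma 4, some terminal is reached by an input with at most $g$ ones and by an input with at most $g$ zeros. At least $n/2$ variables label no node. By changing these variables, we can give the first input any weight in $[g,n/2]$ and the second any weight in $[n/2,n-g]$. So 1 is a period with margin $g$.

For $n/2<s\le n$, Theorem 2(ii) gives a period at most 8 with margin $O(\sqrt n)$. For $n\le s\le n^{5/4}$, it gives a period $O(s/n)$ with margin $O((s/n)\sqrt{n\lambda})$. This proves the first two rows.

For any $s\ge n$, put $N=\lceil\lambda^2(n^2/s)^{1/3}\rceil$. Then $N\le n\le s$. If $N\ge2\lambda^3$, Theorem 3 gives a period and a margin that are both $O(\lambda(ns)^{1/3})$. If $N<2\lambda^3$, then $\lambda(ns)^{1/3}>n/2$ and the same conclusion is trivial. This proves the third row and, with $s=nw$, the fifth.

Finally, Theorem 2(i) gives $W(n,w)=O(w\sqrt n)$ for all $w\le n^{1/3}$, which includes the fourth row. For $w\ge n^{1/3}$, the fifth row gives $W(n,w)/w=O(n^{4/9}\log n)=O(\sqrt n)$. □

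## 4 An Approximable Subclass of Symmetric Samples

The polynomial losses in Theorem 1 come from weights close to $0$ and $n$. In this section we show that, without such weights, the unrestricted problem has a simple approximate solution.

Fix $0<\epsilon<1/2$. A symmetric sample is *$\epsilon$-central* if $A$ and $R$ are nonempty subsets of $[\epsilon n,(1-\epsilon)n]$. Let $\mu$ be the least positive integer that divides no difference $a-b$ with $a\in A$ and $b\in R$. Then $\mu\le n$. Counting modulo $\mu$ gives a consistent symmetric OBDD of size at most $n\mu$, and it can be computed from $(A,R)$ in time polynomial in $n$.

**Theorem 5.** Let $s$ be the minimum size of any OBDD consistent with an $\epsilon$-central sample. Then $s\le n\mu$ and, with constants depending only on $\epsilon$,
$$s=\begin{cases}\Omega(n\mu)&\text{if }\mu\le\sqrt{n/\log n},\\ \Omega(n\mu/\log n)&\text{if }\mu\le n/\log^2n,\\ \Omega(n\mu/\log^3n)&\text{in all cases.}\end{cases}$$
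Hence the minimum consistent OBDD for such samples can be approximated within the ratio $O(\log^3n)$ in polynomial time.

**Proof.** If the path of a positive example tested at most $\epsilon n$ variables, we could set the other variables to obtain a weight in $R$. Hence $s>\epsilon n$. Also, every period with margin at most $\epsilon n$ is at least $\mu$. Let $c>0$ be sufficiently small in terms of $\epsilon$.

Put $w=\lceil4s/n\rceil$, which is $O(s/n)$. If $w\le c\sqrt{n/\lambda}$, then the margin in Theorem 2(ii) is at most $\epsilon n$, and so $\mu\le2w$. Therefore $s=\Omega(n\min(\mu,\sqrt{n/\lambda}))$, which gives the first bound.

Put $N=\lfloor cn^2/s\rfloor$, so that $N\le cn/\epsilon$. If $N\ge\lambda^3/c$, then the margin in Theorem 3 is $O((\sqrt c+c/\epsilon+c)n)$, which is at most $\epsilon n$. In this case $\mu\le4\lambda n/N=O(\lambda s/n)$. If $N<\lambda^3/c$, then $s=\Omega(n^2/\lambda^3)$. Therefore $s=\Omega(n\min(\mu/\lambda,\,n/\lambda^3))$, which gives the other two bounds. □

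The logarithmic factors in Theorems 4 and 5 cannot be removed altogether, because an OBDD can profit from changing its modulus.

**Theorem 6.** There is a $\frac18$-central sample that has a consistent OBDD of size $O(n^2/\log n)$, while every consistent symmetric OBDD has size $\Omega(n^2)$.

**Proof.** Put $r=\lfloor(\log n)/10\rfloor$ and $\ell=\lceil n/r\rceil$. Choose $p_1,\dots,p_r\in[\ell+1,2\ell]$ that satisfy no nontrivial linear relation with coefficients in $[-8,8]$. This can be done greedily, since each choice has to avoid fewer than $17^r\le\ell$ values.

Divide the variables into $r$ consecutive blocks of length at most $\ell$. The OBDD adds the input bits to a counter, initially 0, and reduces it modulo $p_i$ at the end of block $i$. The counter stays below $3\ell$, so the size is $O(n^2/\log n)$. Its final value is the weight minus $\sum_ic_ip_i$ for some $c_i\in[0,2]$. Thus the weights of two inputs with the same final value differ by an element of
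$$E=\Big\{\sum_ie_ip_i: e_i\in[-2,2]\Big\}.$$
Let $a=\lfloor n/2\rfloor$, and accept exactly the final values attained on weight $a$. This OBDD is consistent with $A=\{a\}$ and $R=\{b\in[n/8,7n/8]: b-a\notin E\}$.

Suppose that $q\le n/8$ is a period with margin $\lfloor n/8\rfloor$. Then neither $a+q$ nor $a+3q$ lies in $R$. So $q=\sum_i e_ip_i$ and $3q=\sum_i e'_ip_i$ with $e_i,e'_i\in[-2,2]$. The choice of the $p_i$ forces $e'_i=3e_i$, and hence $e_i=0$, for all $i$. This contradicts $q\ge1$. Lemma 1(ii) completes the proof. □

## 5 Conclusion

We have determined, up to at most a logarithmic factor, the worst-case cost of requiring a symmetric hypothesis for a symmetric sample. The dependence on the unrestricted optimum $s$ changes twice, at $s=n$ and at $s=n^{5/4}$. For central samples the cost is only polylogarithmic, and a single modular counter is nearly optimal.

The latter result contrasts with the inapproximability proved by Hirata *et al.* [7]. Their reduction encodes a graph in the positions of the bits, and a symmetric sample carries no such information. An OBDD may still exploit positions, and Theorems 2 and 3 bound what it can gain. These theorems apply to every symmetric sample and to OBDDs that skip variables, whereas the bounds in [1, 13] concern the width needed for specific counting tasks. On those tasks the earlier bounds are sharper than ours by constant or polylogarithmic factors.

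Finally, some gaps remain. The bounds of Theorem 4 differ by a factor $\sqrt{\log n}$ in the middle range and $\log n$ in the upper range. Theorem 6 shows only that a factor $(\log n)^{1/3}$ is needed at some $s=\Theta(n^2/\log n)$. The worst ratio of the modular counter on $\frac18$-central samples lies between $\Omega(\log n)$ and $O(\log^3n)$. We also leave open whether the exact minimum consistent OBDD for a symmetric sample can be found in time polynomial in $n$.
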